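\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\SM}{\mathcal{S}_M}
\newcommand{\DEV}{\mathrm{DEV}}

\begin{document}
\mainmatter

\title{Robust Optimization under Multi-band Uncertainty: Elementary Proofs by Monotone Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multi-band Uncertainty: Elementary Proofs by Monotone Prices}
\institute{}
\maketitle

\begin{abstract}
B\"using and D'Andreagiovanni proved that a Mixed-Integer Linear Program under multi-band uncertainty has a compact robust counterpart. Their proof combines a dominance argument, total unimodularity and strong duality. We give a short proof that needs none of the three. The optimal auxiliary variables are written down by a classical longest-path formula, and the fact that they are monotone in the band identifies the worst scenario. The same formula yields the separation theorem. It also reduces a robust Binary Program with $n$ variables and $K^+$ positive bands to $\binom{n+K^+}{K^+}$ nominal problems, where the original bound is $(n+1)^{(K^++1)^2}$.
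\end{abstract}

\section{Introduction}\label{sec:intro}

The coefficients of an optimization model are often known only approximately. Robust Optimization responds by asking for solutions that stay feasible over a whole set of scenarios. In the model of Bertsimas and Sim \cite{BS04}, each coefficient has one deviation range, and a budget limits how many coefficients may deviate. The \emph{multi-band} model of B\"using and D'Andreagiovanni \cite{BD12,BD13}, which builds on the histogram models of Bienstock \cite{Bi07}, cuts the range into several bands and bounds the number of deviations in each of them.

The central theorem of \cite{BD13} states that the multi-band robust counterpart of a Mixed-Integer Linear Program (MILP) is a MILP of polynomial size. Two further theorems concern separation and Binary Programs. The purpose of this paper is to derive all three from one elementary construction.

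\bigskip
\noindent\textbf{Outline of the contributions.}
Our theorems are numbered as in \cite{BD13}. We:
\begin{enumerate}
\item prove the compact counterpart from the definitions, using only sums and maxima over finite sets and no outside result (Section~\ref{sec:compact});
\item read off from this proof that robustness is tested by a min-cost flow (Section~\ref{sec:cuts});
\item solve a Binary Program with uncertain costs through one nominal problem for each way of splitting the number $n$ among the bands, and also recover the correctness of the original algorithm (Section~\ref{sec:binary}).
\end{enumerate}
The probability bound of \cite{BD13} is a separate matter and is not treated here.

\bigskip
\noindent\textbf{Related literature and comparison of the proofs.}
The proofs of compactness in \cite{BD12,BD13} express the worst deviation as a 0-1 program, show that its matrix is totally unimodular, invoke the integrality theorem for such matrices, and apply strong duality to the relaxation. To have one variable per band and constraint instead of two, \cite{BD13} first removes dominated scenarios by an exchange argument.

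We instead attach an explicit price to each band. This device is classical. Longest paths give the dual solutions in Egerv\'ary's assignment theorem \cite{Eg31}, and they appear in Rockafellar's work on cyclic monotonicity \cite{Ro66} and in the envy-free payments of Aragones \cite{Ar95} and of Halpern and Shah \cite{HS19}. The support property in Lemma~\ref{lem:prices} and the minimality in Lemma~\ref{lem:least} are versions of these known facts (compare \cite[Theorem~2.1]{Br19} and \cite[Section~2.1]{Ka23}), and we prove both in full. What we add is the observation that here the prices are monotone in the band. One price vector then certifies both that a scenario is the worst one and that the compact formulation is exact.

For Binary Programs, the single-band reduction to $n+1$ nominal problems is due to Bertsimas and Sim \cite{BS03}. The multi-band reduction of \cite{BD13} (see also \cite{BDR13}) enumerates systems of complementary slackness conditions. Cla{\ss}en, Koster and Schmeink \cite{CKS15} generalize \cite{BS03} in their study of the multi-band knapsack problem, and Poss \cite{Po18} does so for uncertainty sets given by knapsack constraints. We claim no priority for an exponent that is linear in the number of bands. Our contribution is the description of the candidates: they are the prices of the all-ones solution, so no linear systems have to be enumerated. Their number and indexing were suggested by known results on tropical complexes and triangulations of products of simplices \cite{DS04,Po09}, which the proof does not use.

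\subsection{Model and Notation}\label{subsec:model}

Let $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$ and $J_{\mathbb Z}\subseteq J$. A prime denotes transposition. The deterministic problem is
\[
\max\Big\{c'x:\ \sum_{j\in J}a_{ij}x_j\le b_i\ (i\in I),\quad x\ge0,\quad x_j\in\mathbb Z\ (j\in J_{\mathbb Z})\Big\}.
\tag{MILP}
\]
The bands are indexed by $K=\{K^-,\dots,0,\dots,K^+\}$. Each coefficient has a nominal value $\bar a_{ij}$ and thresholds
\[
d_{ij}^{K^-}<\dots<d_{ij}^{0}=0<\dots<d_{ij}^{K^+}.
\]
Its band $k>K^-$ is the interval $(d_{ij}^{k-1},d_{ij}^k]$, and its band $K^-$ is the point $d_{ij}^{K^-}$. We are also given integers $0\le l_k\le u_k\le n$ with $u_0=n$ and $\sum_k l_k\le n$.

An \emph{assignment} is a map $\sigma:J\to K$. Its \emph{type} is the vector $t$ with $t_k=|\sigma^{-1}(k)|$, so the types are the vectors in $\mathbb Z_+^K$ with sum $n$. A type is \emph{admissible} if $l\le t\le u$. A scenario $S$ sets $a_{ij}=\bar a_{ij}+d_{ij}^S$. It belongs to the \emph{multi-band scenario set} $\SM$ if, in every constraint, each deviation $d_{ij}^S$ lies in one of its bands and the resulting assignment has admissible type. A vector $x\ge0$ is \emph{robust for constraint $i$} if
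\[
\bar a_i'x+\DEV_i(x)\le b_i,\qquad\text{where}\quad
\DEV_i(x)=\sup_{S\in\SM}\ \sum_{j\in J}d_{ij}^Sx_j .
\]
The \emph{robust counterpart} of (MILP) replaces each constraint by this condition.

Following \cite{BD13}, let $p$ be the least $k\in K$ with $\sum_{h\le k}l_h+\sum_{h>k}u_h\le n$ (the index $K^+$ qualifies), and define the \emph{profile} $\theta$ by
\[
\theta_k=l_k\quad(k<p),\qquad \theta_k=u_k\quad(k>p),\qquad
\theta_p=n-\sum_{k\ne p}\theta_k .
\]

\begin{lemma}\label{lem:profile}
The profile is an admissible type. If $t$ is an admissible type and $w_k$ is nondecreasing in $k$, then $t'w\le\theta'w$.
\end{lemma}

\begin{proof}
The inequality defining $p$ says that $\theta_p\ge l_p$. The bound $\theta_p\le u_p$ follows from the minimality of $p$ if $p>K^-$, and from $\sum_k u_k\ge n$ if $p=K^-$. Since $t$ and $\theta$ have the same sum,
\[
\theta'w-t'w=\sum_{k\ne p}(\theta_k-t_k)(w_k-w_p).
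\]
Both factors are nonpositive for $k<p$ and nonnegative for $k>p$. \qed
\end{proof}

\section{The Compact Robust Counterpart}\label{sec:compact}

Consider real \emph{weights} $g_j^k$, $j\in J$, $k\in K$, that are nondecreasing in $k$. Put $g(\sigma)=\sum_j g_j^{\sigma(j)}$, and call $\sigma$ \emph{optimal} if it maximizes $g$ among the assignments of its own type. For a \emph{price vector} $w\in\mathbb R^K$, let
\[
z_j(w)=\max_{k\in K}\,(g_j^k-w_k).
\]
We say that $w$ \emph{supports} $\sigma$ if, for every $j$, this maximum is attained at $k=\sigma(j)$. Summing over $j$, we find for every assignment $\sigma$ of type $t$ that
\begin{equation}\label{eq:sum}
g(\sigma)\le t'w+\sum_{j\in J}z_j(w),\quad
\text{with equality if and only if $w$ supports $\sigma$.}
\end{equation}

Fix $\sigma$. A \emph{chain} is a possibly empty sequence $j_1,\dots,j_r$ of distinct indices. Its \emph{gain towards band $k$} is the change in $g(\sigma)$ when each index moves to the band of its successor and the last one moves to $k$. This gain is
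\begin{equation}\label{eq:gain}
\sum_{s=1}^r\big(g_{j_s}^{k_{s+1}}-g_{j_s}^{k_s}\big),\qquad
\text{where } k_s=\sigma(j_s)\text{ for }s\le r\text{ and }k_{r+1}=k .
\end{equation}
Let $w_k^\sigma$ be the largest gain of a chain towards $k$.

\begin{lemma}\label{lem:prices}
The price $w_k^\sigma$ is nondecreasing in $k$. If $\sigma$ is optimal, then $w^\sigma$ supports~$\sigma$.
\end{lemma}

\begin{proof}
The gain of each chain is nondecreasing in $k$, hence so is their maximum.

Let $\sigma$ be optimal and $j\in J$. Among the chains of largest gain towards $\sigma(j)$, take a shortest one. Suppose that it contains $j$, say $j=j_s$. Then the moves of $j_s,\dots,j_r$ permute their bands cyclically. They preserve the type, so together they gain at most $0$. Deleting them leaves a shorter chain that gains at least as much towards $\sigma(j)$, a contradiction. We may therefore append $j$ to the chain, which gives
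\begin{equation}\label{eq:support}
w_k^\sigma\ \ge\ w_{\sigma(j)}^\sigma+g_j^k-g_j^{\sigma(j)}\qquad\text{for all }k\in K .
\end{equation}
This says that $\sigma(j)$ maximizes $g_j^k-w_k^\sigma$. \qed
\end{proof}

\noindent The main theorem now takes one line of inequalities.

\begin{theorem}\label{th:compact}
The robust counterpart of (MILP) under $\SM$ is equivalent to
\begin{align*}
\max\quad & c'x \tag{Rob-MILP}\\
&\sum_{j\in J}\bar a_{ij}x_j+\sum_{k\in K}\theta_kw_i^k+\sum_{j\in J}z_{ij}\le b_i && i\in I\\
&w_i^k+z_{ij}\ge d_{ij}^kx_j && i\in I,\ j\in J,\ k\in K\\
&w_i^k\in\mathbb R,\quad z_{ij}\ge0 && i\in I,\ j\in J,\ k\in K\\
&x\ge0,\quad x_j\in\mathbb Z && j\in J_{\mathbb Z}.
\end{align*}
That is, $x$ is feasible for the robust counterpart if and only if it extends to a feasible solution $(x,w,z)$ of (Rob-MILP).
\end{theorem}

\begin{proof}
Fix $x\ge0$ and $i\in I$. The weights $g_j^k=d_{ij}^kx_j$ are nondecreasing in $k$. Let $\sigma$ be an optimal assignment of type $\theta$. Different constraints have separate auxiliary variables, so it suffices to show that
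\begin{equation}\label{eq:minmax}
\DEV_i(x)=g(\sigma)=\min\Big\{\theta'w+\sum_j z_j:\ w_k+z_j\ge g_j^k\ \ \forall j,k,\quad z\ge0\Big\}.
\end{equation}
Subtract from all entries of $w^\sigma$ a constant so large that the resulting vector $w$ has $z:=z(w)\ge0$. Then $(w,z)$ is feasible in \eqref{eq:minmax}. By Lemma~\ref{lem:prices}, $w$ is nondecreasing and supports $\sigma$.

Let $S\in\SM$, let $\tau$ be its assignment in constraint $i$, and let $t$ be the type of $\tau$. Using in turn $d_{ij}^S\le d_{ij}^{\tau(j)}$, inequality \eqref{eq:sum}, Lemma~\ref{lem:profile} and the equality case of \eqref{eq:sum}, we obtain
\[
\sum_j d_{ij}^Sx_j\ \le\ g(\tau)\ \le\ t'w+\sum_j z_j\ \le\ \theta'w+\sum_j z_j\ =\ g(\sigma).
\]
The scenario with $d_{hj}^S=d_{hj}^{\sigma(j)}$ for all $h\in I$, $j\in J$ attains $g(\sigma)$, and it lies in $\SM$ because $\theta$ is admissible. Hence $\DEV_i(x)=g(\sigma)$, and $(w,z)$ has this same value. Any feasible pair $(\tilde w,\tilde z)$ satisfies $\tilde z\ge z(\tilde w)$, so by \eqref{eq:sum} its value is at least $g(\sigma)$. \qed
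\end{proof}

\section{Separating Robustness Cuts}\label{sec:cuts}

Given $x\ge0$ and $i\in I$, the network of \cite{BD13} has a source, a sink, a node for each $j\in J$ and a node for each $k\in K$. Its arcs go
\begin{itemize}
\item from the source to each $j$, with capacity $1$ and cost $0$;
\item from each $j$ to each $k$, with capacity $1$ and cost $-d_{ij}^kx_j$;
\item from each $k$ to the sink, with capacity $\theta_k$ and cost $0$.
\end{itemize}
Let $c_i^*(x)$ be the minimum cost of a flow of value $n$.

\begin{theorem}\label{th:cuts}
A vector $x\ge0$ is robust for constraint $i$ if and only if $\bar a_i'x-c_i^*(x)\le b_i$.
\end{theorem}

\begin{proof}
Take $g,\sigma,w,z$ from the previous proof. A flow of value $n$ saturates all arcs at the source and at the sink. If it sends $f_{jk}$ from $j$ to $k$, then minus its cost is
\[
\sum_{j,k}g_j^kf_{jk}\le\sum_{j,k}(w_k+z_j)f_{jk}=\theta'w+\sum_j z_j=g(\sigma).
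\]
Sending one unit from each $j$ to $\sigma(j)$ gives equality. Thus $-c_i^*(x)=g(\sigma)=\DEV_i(x)$. \qed
\end{proof}

\noindent
The integral flows of value $n$ are the assignments of type $\theta$. An optimal $\sigma$ can therefore be found in polynomial time, since this holds for integral min-cost flows in networks with integer capacities \cite{AMO93}. If $x$ fails the test, it violates the inequality $\sum_j(\bar a_{ij}+d_{ij}^{\sigma(j)})x_j\le b_i$, which all robust solutions satisfy.

\section{Binary Programs with Uncertain Costs}\label{sec:binary}

We turn to the problem
\[
\min\{c'x:\ x\in X\},\qquad \emptyset\ne X\subseteq\{0,1\}^n,\quad c\ge0, \tag{BP}
\]
in which only the costs deviate. As in \cite{BD13}, the bands are now $K=\{0,\dots,K^+\}$, with thresholds $0=d_j^0<\dots<d_j^{K^+}$, and we drop the index $i$. A \emph{robust optimal solution} minimizes $R(x)=c'x+\DEV(x)$ over $X$.

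For $w\ge0$, define
\[
\bar d_j(w)=\max\Big\{0,\ \max_{k\in K}(d_j^k-w_k)\Big\},\qquad
F(x,w)=\theta'w+\sum_{j\in J}\big(c_j+\bar d_j(w)\big)x_j .
\]
Minimizing $F(\cdot,w)$ over $X$ is a nominal problem with nonnegative costs, called (Rob-BP($w$)) in \cite{BD13}.

Let $x$ be binary, put $g_j^k=d_j^kx_j$, and let $\sigma$ be optimal of type $\theta$. Checking $x_j=0$ and $x_j=1$ shows that $\bar d_j(w)x_j=\max\{0,z_j(w)\}$. Hence \eqref{eq:sum} and \eqref{eq:minmax} give, for all $w\ge0$,
\begin{equation}\label{eq:upper}
R(x)\le F(x,w),\quad\text{with equality if $w$ supports $\sigma$ and $z(w)\ge0$.}
\end{equation}
The condition $z(w)\ge0$ is automatic when $w_0=0$.

We need a short list of vectors $w$ such that each $x$ attains equality for one of them. It comes from the minimality of the chain prices.

\begin{lemma}\label{lem:least}
Fix any weights, and let $\sigma$ be optimal. If $v\ge0$ supports an assignment $\tau$ of the same type as $\sigma$, then $w^\sigma$ supports $\tau$ and $w^\sigma\le v$. Moreover, $w^\sigma\ge0$ and $w_0^\sigma=0$.
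\end{lemma}

\begin{proof}
Let $t$ be the common type. By \eqref{eq:sum} and Lemma~\ref{lem:prices},
\[
g(\sigma)\le t'v+\sum_j z_j(v)=g(\tau)\le t'w^\sigma+\sum_j z_j(w^\sigma)=g(\sigma).
\]
Equality holds throughout, so $v$ supports $\sigma$ and $w^\sigma$ supports $\tau$. The $s$-th term of \eqref{eq:gain} is thus at most $v_{k_{s+1}}-v_{k_s}$, and the whole gain is at most $v_k-v_{k_1}\le v_k$. Hence $w^\sigma\le v$. The empty chain gives $w^\sigma\ge0$. Taking $\tau=\sigma$ and $v_k=w_k^\sigma-w_0^\sigma$ gives $w_0^\sigma\le0$. \qed
\end{proof}

\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Step 1.] For every type $t$, admissible or not, find an optimal assignment $\sigma_t$ of type $t$ for the weights $d_j^k$. Let $w^t=w^{\sigma_t}$ be its prices for these weights.
\item[Step 2.] For every $t$, find a minimizer $x^t$ of $F(\cdot,w^t)$ over $X$.
\item[Step 3.] Return an $x^t$ for which $F(x^t,w^t)$ is smallest.
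\end{description}

\begin{theorem}\label{th:binary}
Algorithm 1 finds a robust optimal solution of (BP) by solving $\binom{n+K^+}{K^+}\le(n+1)^{K^+}$ nominal problems with modified costs. It runs in polynomial time if the number of bands is constant and (BP) is polynomially solvable.
\end{theorem}

\begin{proof}
Correctness follows once we show that $R(x)=\min_t F(x,w^t)$ for every binary $x$. Take $g$ and $\sigma$ as in \eqref{eq:upper}. Since $w^t\ge0$ and $w_0^t=0$, it suffices to find a type $t$ such that $w^t$ supports $\sigma$ for the weights $g$.

Let $v=w^\sigma$, computed for $g$. Obtain $\tau$ from $\sigma$ by moving every $j$ with $x_j=0$ to a band that maximizes $d_j^k-v_k$, and let $t$ be the type of $\tau$. Then $v$ supports $\tau$ for the weights $d$. By Lemma~\ref{lem:least}, so does $w^t$, and $0\le w^t\le v$. We check that $\sigma(j)$ maximizes $g_j^k-w_k^t$ for each $j$.
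\begin{itemize}
\item If $x_j=1$, this holds because $g_j^k=d_j^k$ and $\sigma(j)=\tau(j)$.
\item If $x_j=0$, then $g_j^k=0$ for all $k$. As $v$ supports $\sigma$, we have $v_{\sigma(j)}\le v_0=0$. Hence $w_{\sigma(j)}^t=0$, which is the least entry of $w^t$.
\end{itemize}

There are $\binom{n+K^+}{K^+}$ types. Each $\sigma_t$ is a min-cost flow as in Section~\ref{sec:cuts}, with $t$ in place of $\theta$. To compute $w^t$, start from $w=0$ and perform $n$ rounds of the updates
\[
w_k\leftarrow\max\big\{w_k,\ w_{\sigma_t(j)}+d_j^k-d_j^{\sigma_t(j)}\big\}\qquad(j\in J,\ k\in K).
\]
By \eqref{eq:support}, $w$ never exceeds $w^t$. After $r$ rounds, $w_k$ is at least the gain towards $k$ of every chain of length at most $r$. So $w=w^t$ at the end. \qed
\end{proof}

\noindent
Theorem~3 of \cite{BD13} is phrased in terms of a particular algorithm, whose correctness also follows from \eqref{eq:upper}. That algorithm runs through the at most $(n+1)^{|K|^2}$ choices of
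\[
b_{kh}\in\{0\}\cup\{d_j^k-d_j^h:j\in J\}\quad(k\ne h),\qquad
\gamma_h\in\{0\}\cup\{d_j^h:j\in J\}.
\]
For each choice it picks an arbitrary solution, if there is one, of
\begin{equation}\label{eq:system}
w_k-w_h\ge b_{kh}\quad(k\ne h),\qquad 0\le w_h\le\gamma_h\quad(h\in K).
\end{equation}
It then performs Steps 2 and 3 with these vectors. For a constant number of bands, the work outside the nominal problems is polynomial.

\begin{proposition}
The algorithm of \cite{BD13} returns a robust optimal solution.
\end{proposition}

\begin{proof}
Given a binary $x$, take $g$, $\sigma$ and $v=w^\sigma$ as above. We choose a system \eqref{eq:system} that is solved by $v$ and all of whose solutions give equality in \eqref{eq:upper}. For each band $h$ used by $\sigma$, put
\[
b_{kh}=\max_{j:\,\sigma(j)=h}(g_j^k-g_j^h),\qquad
\gamma_h=\min_{j:\,\sigma(j)=h}g_j^h .
\]
For $w\ge0$, these constraints say exactly that $w$ supports $\sigma$ and $z(w)\ge0$. In particular, $v$ satisfies them.

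For an unused band $h$, we only have to keep $v$ feasible. If $v_h=0$, put $b_{kh}=\gamma_h=0$. Otherwise, let $j$ be the last index of a best chain towards $h$. Then $v_h\le v_{\sigma(j)}+g_j^h-g_j^{\sigma(j)}$, so $g_j^h-v_h=z_j(v)\ge0$, and we put $b_{kh}=g_j^k-g_j^h$ and $\gamma_h=g_j^h$. All chosen values are allowed because $x$ is binary. \qed
\end{proof}

\begin{remark}
For $K^+=1$, the price $w_1^t$ is the $(t_1+1)$-st largest deviation, or $0$ if $t_1=n$. Algorithm~1 is then the algorithm of \cite{BS03}. Also, since $\theta'w^t\ge0$, using an $\alpha$-approximation in Step~2 gives an $\alpha$-approximation of the robust problem, as in \cite{BS03,BD13}.
\end{remark}

\section{Conclusions and Future Work}

The three theorems of \cite{BD13} follow from the prices defined by \eqref{eq:gain}. Because these prices support an optimal assignment and are monotone, we get the compact counterpart and the separation theorem. Because they are minimal, we get the reduction for Binary Programs. The list of vectors $w^t$ depends only on the thresholds, so one run of Step~2 serves every choice of the bounds $l_k,u_k$. A natural next question is how far the list can be shortened when the profile is fixed in advance.

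\end{document}
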